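# Many Worlds, Few Issues: When Approval Voting with Independent Ballots Needs Only a Bounded Jury

Claude

*Autonomous unpublished manuscript*

**Abstract**

In belief fusion, approval voting has to find the true world state among very many. The generalized *Condorcet Jury Theorem* (CJT) of Karge and Rudolph guarantees error probability at most $\varepsilon$ with $O(\ln(m/\varepsilon)/\Delta p^2)$ agents, given $m$ alternatives and an average reliability margin $\Delta p$. We determine when restricting the ballots removes the dependence on $m$. We consider ballot languages that are closed under intersection and contain the empty set, the full set, and all singletons. Ballots are independent and take finitely many values, and $\Delta p,\varepsilon\le 1/8$. We show that a bounded jury suffices exactly when the language can express only boundedly many logically independent binary issues about the wrong alternatives. For each such language, the required number of agents is $\Theta(\ln(1/\varepsilon)/\Delta p^2)$, as for two alternatives. For convex ballots in $\mathbb R^d$, it is $\Theta((d+\ln(1/\varepsilon))/\Delta p^2)$ with absolute constants, although the scores do not converge uniformly. If independence is only assumed for each alternative separately, as in the original theorem, no such language removes the dependence on $m$.

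## 1 Introduction

When information from several sources is fused, each source can be seen as a voter who approves the world states she considers possible. Jury theorems tell us how many sources are needed for the most approved state to be the true one. The set of states is typically huge, or even infinite. The reports, on the other hand, tend to have a simple form, such as an interval, a convex region, or a conjunction of literals. In this work, we ask which forms of report make the number of states irrelevant.

We first review the closest earlier results.

**Approval Voting with Heterogeneous Agents.** The CJT (Condorcet 1785) concerns equally competent agents and two alternatives. Everaere, Konieczny, and Marquis (2010) extended it to approval voting. Karge and Rudolph (2022) further allowed unequal competence and gave an explicit bound.

**Theorem 1** (Karge and Rudolph 2022). *Suppose that each of $m$ alternatives is approved independently across agents, and that the average approval probability of the true alternative exceeds that of every other by at least $\Delta p$. Then the true alternative wins with probability at least $1-\varepsilon$ whenever the number of agents is at least*
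$$\frac{2}{\Delta p^2}\ln\frac{2(m-1)}{\varepsilon}.$$

The proof takes a union bound over the wrong alternatives. Later extensions to correlated agents also depend on $m$ (Karge et al. 2024; Karge 2026).

**Restricted Ballots.** The usual way to avoid a union bound is to show that all scores are simultaneously close to their expectations (Vapnik and Chervonenkis 1971). This already fails for convex ballots in the plane. Let each of $n$ agents report the convex hull of a uniformly random subset of $m\gg 2^n$ points on a circle. Each of these points has expected score $n/2$, yet one of them is likely to have score $n$.

For identically distributed convex constraints in $\mathbb R^d$, sampling-and-discarding bounds (Calafiore 2010; Campi and Garatti 2011) do without uniform convergence. They lead to sample sizes of order $(d\ln(1/\Delta p)+\ln(1/\varepsilon))/\Delta p^2$. The extra logarithm is typical of sample compression arguments, and for general compression schemes it is unavoidable (Hanneke and Kontorovich 2019).

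**Radon Numbers.** For set systems closed under intersection, a bounded Radon number implies a fractional Helly theorem and the existence of weak nets (Moran and Yehudayoff 2020; Holmsen and Lee 2021; see Keller and Smorodinsky 2026 for recent bounds). Fractional Helly theorems provide a point in some constant fraction of the sets. An optimal jury theorem needs more precision: the highest wrong score must be controlled up to $O(\sqrt n)$.

**Our Contribution.** We consider intersection-closed languages containing the empty set, the full set, and the singletons. For independent, finitely supported ballots and $\Delta p,\varepsilon\le1/8$, we state (Section 4) and prove (Sections 5 and 6) the following.

(i) A class of languages admits a common bound on the number of agents exactly when its *issue numbers*, defined below, are bounded. Equivalently, the Radon numbers obtained after deleting any one alternative are bounded.

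(ii) For any fixed language, either no number of agents suffices, or the required number is $\Theta(\ln(1/\varepsilon)/\Delta p^2)$. No intermediate rate occurs.

(iii) Convex ballots in $\mathbb R^d$ require $\Theta((d+\ln(1/\varepsilon))/\Delta p^2)$ agents.

The main technical step is Theorem 5, which bounds the highest wrong score without uniform convergence and without a logarithmic loss. Two constructions show the limits of these results:

- The dependence on the Radon number can be logarithmic or exponential. Our bounds match the first extreme up to a constant for fixed $\Delta p$ and $\varepsilon$, and the second up to a polynomial factor (Section 5).
- Under the weaker independence assumption of Theorem 1, every language on $m$ alternatives requires $\Omega(\ln m/\ln\ln m)$ agents (Section 7).

## 2 Motivational Scenario

Karge and Rudolph motivate their theorem with *Smart Dust*, a large collection of tiny sensors monitoring geological activity. Suppose that such a system has to locate the source of a tremor. Each sensor reports a convex region, for instance a bearing line, a sector, or a disc. Faulty sensors report misleading regions. The system outputs the location covered most often, in the spirit of fault-tolerant interval fusion (Marzullo 1990).

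To apply Theorem 1, one has to discretize the terrain, and the resulting bound grows with the resolution. Our results show that, for independent sensors with a given reliability margin, this growth is unnecessary. Up to a constant factor, locating a point in the plane takes as many sensors as deciding a single yes-or-no question, however complicated the convex regions are.

## 3 Preliminaries

**Notation.** We write $\mathbb P$ and $\mathbb E$ for probability and expectation, and $F\triangle G$ for symmetric difference. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Voting.** Let $\mathcal W$ be a finite or infinite set of at least three alternatives.

**Definition 1.** *A* ballot language *is a family $\mathcal B$ of subsets of $\mathcal W$ that contains $\emptyset$, $\mathcal W$, and all singletons, and is closed under pairwise intersection. Its members are called* ballots.

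In logical terms, the language is closed under conjunction and can name each world. Given ballots $B_1,\dots,B_n$, the *score* of $\omega$ is $\#\omega=|\{i\mid \omega\in B_i\}|$. An alternative *wins* if its score is strictly higher than all others.

## 4 Truth Tracking with Restricted Ballots

**Formal Probabilistic Model.** A *setting* consists of a true state $\omega_*$ and random ballots $B_1,\dots,B_n\in\mathcal B$, each taking finitely many values. The last condition is automatic for finite $\mathcal W$. Fixing $\omega_*$ corresponds to conditioning on the true state in the model of Karge and Rudolph. Following them, we call an agent who always submits $\{\omega_*\}$ an *expert*.

**Definition 2.** *A setting is*

- $\Delta p$-group reliable *if $\mathbb E(\#\omega_*)\ge \mathbb E(\#\omega)+n\Delta p$ for all $\omega\neq\omega_*$;*
- approval independent *if, for each $\omega$, the $n$ events $\omega\in B_i$ are independent;*
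- ballot independent *if $B_1,\dots,B_n$ are independent.*

Theorem 1 assumes approval independence. Ballot independence is stronger and holds when agents act on independent private observations. We assume it until Section 7.

**Definition 3.** *The* jury size $N_{\mathcal B}(\Delta p,\varepsilon)$ *is the least $n_0\geq1$ such that $\omega_*$ wins with probability at least $1-\varepsilon$ in every ballot independent, $\Delta p$-group reliable setting with at least $n_0$ agents. It is $\infty$ if there is no such $n_0$.*

**Measuring a Language.** We use two related parameters.

**Definition 4.** *An* issue *relative to $\omega$ is a pair $(A^0,A^1)$ of ballots with $A^0\cap A^1\subseteq\{\omega\}$. Finitely many issues relative to $\omega$ are* free *if, whenever one side of each is chosen, the chosen sides share an alternative other than $\omega$. The* issue number $k$ *of $\mathcal B$ is the supremum, over all $\omega$, of the number of free issues.*

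In words, the language can pose $k$ binary questions such that every combination of answers fits some wrong alternative.

**Definition 5.** *A finite set $T\subseteq\mathcal W\setminus\{\omega\}$ is* separated *relative to $\omega$ if, for every partition $T=T^0\cup T^1$, some issue relative to $\omega$ satisfies $T^0\subseteq A^0$ and $T^1\subseteq A^1$. The* Radon rank $r$ *of $\mathcal B$ is the supremum of $|T|$ over all such $\omega$ and $T$.*

For finite $\mathcal W$, the number $r+1$ is the largest Radon number obtained by deleting one alternative. Singleton ballots ensure $k\ge1$ and $r\ge2$.

Given $\omega_*$ and a list $B_1,\dots,B_s$ of ballots, we call $F\subseteq\{1,\dots,s\}$ *consistent* if some $\omega\ne\omega_*$ lies in $B_i$ for all $i\in F$. An inclusion-maximal consistent set is a *maxcon*.

The next lemma adapts standard arguments. The proof of $k<2^r$ follows Holmsen and Lee (2021, Lemma 2.3), and the last claim is due to Levi (1951).

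**Lemma 1.** *The numbers $k$ and $r$ are both finite or both infinite. If they are finite, then $\lfloor\log_2r\rfloor\le k<2^r$, and every minimal inconsistent set has at most $r$ elements.*

*Proof.* Subsets of separated sets are separated. Label a separated set of size $2^j$ by $\{0,1\}^j$. The $j$ issues that split it according to the coordinates are free.

Conversely, index $2^j$ free issues by the sets $S\subseteq\{1,\dots,j\}$. For $a=0,\dots,j$, pick $x_a\ne\omega$ that lies in $A_S^1$ whenever $a\in S$ and in $A_S^0$ otherwise. These $j+1$ alternatives are distinct and form a separated set. This proves the claims relating $k$ and $r$.

Finally, let $I$ be minimal inconsistent. For $i\in I$, pick $x_i\neq\omega_*$ in all $B_j$ with $j\in I\setminus\{i\}$. Since $x_i\notin B_i$, these alternatives are distinct. For a partition $I=I^0\cup I^1$, the issue $(\bigcap_{j\in I^1}B_j,\ \bigcap_{j\in I^0}B_j)$ splits them accordingly. Hence $|I|\le r$. ∎

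**Formulating the Results.** We can now state the main theorem.

**Theorem 2** (CJT for ballot languages). *Let $\mathcal B$ have issue number $k$ and Radon rank $r$, and let $0<\Delta p,\varepsilon\le1/8$. If $k=\infty$, then $N_{\mathcal B}(\Delta p,\varepsilon)=\infty$. Otherwise,*
$$c\left(\frac{k}{\Delta p}+\frac{\ln(1/\varepsilon)}{\Delta p^2}\right)\le N_{\mathcal B}(\Delta p,\varepsilon)\le C\,\frac{kr^2\ln^2(kr)+\ln(1/\varepsilon)}{\Delta p^2}.$$

By Lemma 1, the term $kr^2\ln^2(kr)$ is both $O(k^34^k)$ and $O(r^42^r)$. Thus the jury size is bounded on a class of languages exactly when $k$, or equivalently $r$, is bounded on it.

**Theorem 3.** *Let $\mathcal B$ consist of the convex subsets of $\mathbb R^d$, and let $0<\Delta p,\varepsilon\le1/8$. Then*
$$c\,\frac{d+\ln(1/\varepsilon)}{\Delta p^2}\le N_{\mathcal B}(\Delta p,\varepsilon)\le C\,\frac{d+\ln(1/\varepsilon)}{\Delta p^2}.$$

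For fixed $\Delta p$ and $\varepsilon$, Theorem 2 places the jury size between $\Omega(\ln r)$ and $O(r^42^r)$. Neither end can be improved by much.

**Theorem 4.** *Let $0<\Delta p,\varepsilon\le1/8$. There are finite languages of arbitrarily large Radon rank $r$ with jury size at most $C\ln(r/\varepsilon)/\Delta p^2$, and others with jury size at least $c\,2^r/\Delta p^2$.*

## 5 Proof of the Lower Bounds

Throughout this section, $\Delta p,\varepsilon\le1/8$ and $N=N_{\mathcal B}(\Delta p,\varepsilon)$.

**The Cost of Confidence.** Every language contains Condorcet's setting, where each agent submits $\{\omega_*\}$ with probability $(1+\Delta p)/2$ and a fixed wrong singleton otherwise. Let $P$ be the distribution of the $n$ ballots, and let $Q$ be the distribution with the two singletons swapped. Their relative entropy is
$$\mathrm{KL}(P\|Q)=n\Delta p\ln\tfrac{1+\Delta p}{1-\Delta p}\le3n\Delta p^2.$$
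The inequality of Bretagnolle and Huber (1979) states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. For $E=\{\#\omega_*\le n/2\}$, symmetry gives $Q(E^c)\le P(E)$. So the vote fails with probability at least $\frac14e^{-3n\Delta p^2}$, and
$$N\ge\frac{\ln(1/(4\varepsilon))}{3\Delta p^2}\ge\frac{\ln(1/\varepsilon)}{9\Delta p^2}.\tag{1}$$

**The Cost of Free Issues.** Take $j\ge2$ free issues relative to some alternative, and make that alternative the true state. For $b=0,1,2$, let $j_b$ count the issues in which exactly $b$ sides contain $\omega_*$. We use three kinds of agents:

- for each issue, one agent who submits a uniformly random side;
- $j_0+\lfloor j_1/2\rfloor$ experts;
- agents submitting $\emptyset$, who bring the total to $n=\lfloor (j-1)/(2\Delta p)\rfloor$.

This is possible because $n\ge4(j-1)\ge2j$.

Each wrong alternative has expected score at most $j/2$. The score of $\omega_*$ is $j-\lceil j_1/2\rceil+\mathrm{Bin}(j_1,\frac12)$, with expectation at least $j-\frac12$. The expected lead is therefore at least $(j-1)/2\ge n\Delta p$, as required.

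By freeness, some wrong alternative always has score $j$. With probability at least $\frac12$, the true state has score at most $j$. Consequently,
$$N>\frac{j-1}{2\Delta p}\ge\frac{j}{4\Delta p}.\tag{2}$$
Equations (1) and (2) prove the lower bound of Theorem 2, with (1) alone covering $k=1$. If $k=\infty$, then $j$ is arbitrary and $N=\infty$.

**Better Bounds for Issues Avoiding the Truth.** When no side contains $\omega_*$, it pays to assign many agents to each issue.

**Lemma 2.** *If there are $j$ free issues relative to $\omega_*$ whose sides all omit $\omega_*$, then $N\ge cj/\Delta p^2$.*

*Proof.* For $\Delta p>1/200$, this follows from (1) and (2). Otherwise, let $a=\lfloor1/(200\Delta p)\rfloor$ and $g=\lceil j/2\rceil a$. Assign $64a^2$ agents to each issue, each submitting a uniformly random side, and add $32ja^2+g$ experts. Then $96ja^2\le n\le97ja^2$. The expected lead of $\omega_*$ is at least $g\ge n/(194a)\ge n\Delta p$.

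Call an issue *balanced* if neither side is chosen by $32a^2+a$ or more of its agents. Each value of $\mathrm{Bin}(64a^2,\frac12)$ has probability at most $1/(8a)$. So an issue is balanced with probability at most $(2a-1)/(8a)<\frac14$. By Markov's inequality, with probability at least $\frac12$, at least $\lceil j/2\rceil$ issues are unbalanced.

In that event, a wrong alternative lying in a most frequently chosen side of every issue scores at least $32ja^2+g=\#\omega_*$. Hence $N>96ja^2\ge cj/\Delta p^2$. ∎

In $\mathbb R^d$, take the $d$ pairs of opposite facets of $[0,1]^d$ and any $\omega_*$ outside this cube. Lemma 2 and Equation (1) then give the lower bound of Theorem 3.

**Proof of Theorem 4.** The language of all subsets of $m$ alternatives has $r=m-1$, so Theorem 1 gives the first claim.

For the second, let $\mathcal W=\{0,1\}^d\times\{0,1\}$. The ballots are $\emptyset$, the singletons, and the *cylinders* $S\times\{0,1\}$, where $S$ is a subcube of $\{0,1\}^d$. Pick $\omega_*$ with first coordinate $1$. For $i=2,\dots,d$, consider the issue with sides $\{x_1=0,x_i=0\}$ and $\{x_1=0,x_i=1\}$. These issues are free and avoid $\omega_*$, so $N\ge c(d-1)/\Delta p^2$. By Lemma 1, $r\to\infty$ as $d\to\infty$, and we may assume $r\ge5$.

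A separated set of size $r$ has $2^{r-1}-1-r\ge2^{r-2}$ unordered partitions into two parts of size at least two. Each must be split by two cylinders. Their intersection has even size and at most one element, so it is empty. Disjoint subcubes fix some coordinate to opposite values, and this coordinate determines the partition. Thus $d\ge2^{r-2}$, which proves the claim. ∎

## 6 Estimates for the Required Number of Agents

Let $M(s)$ be the largest number of maxcons of a list of $s$ ballots, over all lists and all $\omega_*$. Lists may contain repetitions.

**Definition 6.** *For $D\ge1$, a language is* $D$-tame *if, for all $s\ge1$,*
$$\ln M(s)\le\psi(s),\quad\text{where }\psi(s)=D\ln^2(e+s/D).$$

The function $\psi$ is increasing. From $\ln y\le(4/e)y^{1/4}$, we obtain
$$\psi(s)\le5\sqrt{Ds}\quad\text{for }s\ge D.\tag{3}$$

We want to compare the highest wrong score with the highest expected wrong score, that is,
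$$Z=\max_{\omega\ne\omega_*}\#\omega\qquad\text{with}\qquad\mu=\max_{\omega\ne\omega_*}\mathbb E(\#\omega).$$

**Theorem 5.** *In every ballot independent setting with $n\ge D$ agents and a $D$-tame language,*
$$\mathbb E(Z)\le\mu+C\sqrt{Dn}.$$

No reliability assumption is needed here. We first prove a weaker estimate. We then apply it to random sublists to show that the maxcons of *nearly maximum size* fall into few clusters. Only those maxcons matter for the highest score.

We use two standard tools (see Boucheron, Lugosi, and Massart 2013).

**Lemma 3** (McDiarmid 1989). *Let $Y$ be a function of $n$ independent variables that changes by at most $b$ when one variable changes. For $y\ge0$, both $\mathbb P(Y-\mathbb E(Y)\ge y)$ and $\mathbb P(Y-\mathbb E(Y)\le-y)$ are at most $e^{-2y^2/(nb^2)}$.*

**Lemma 4.** *Let $\sigma$ be uniform on $\{-1,1\}^v$, let $V\subseteq\mathbb R^v$ be finite and nonempty, and let $\mathcal N(\eta)$ be the least number of Euclidean balls of radius $\eta$ covering $V$. Then:*

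*(a) $\mathbb P(\langle w,\sigma\rangle\ge y)\le e^{-y^2/(2b^2)}$ whenever $\|w\|\le b$ and $y,b>0$;*

*(b) $\mathbb E\max_{w\in V}\langle w,\sigma\rangle\le\max_{w\in V}\|w\|\sqrt{2\ln|V|}$;*

*(c) $\mathbb E\max_{w\in V}\langle w,\sigma\rangle\le C\int_0^\infty\sqrt{\ln\mathcal N(\eta)}\,d\eta$ (Dudley's inequality).*

**Halving the Jury.** Fix a list of $2v$ ballots, and let $\rho$ be the size of its largest maxcon. For each $i\le v$, select position $i$ if $\sigma_i=1$ and position $i+v$ otherwise. For a maxcon $F$, define
$$w_F=\big(\mathbf 1_F(i)-\mathbf 1_F(i+v)\big)_{i\le v},\qquad R_F=\langle w_F,\sigma\rangle.$$
Note that $\|w_F\|^2\le v$ and $\|w_F-w_G\|^2\le2|F\triangle G|$.

Exactly $(|F|+R_F)/2$ selected positions lie in $F$. The highest wrong score among the selected ballots is the maximum of this quantity over all maxcons. Its expectation is therefore at most $(\rho+\Gamma(v))/2$, where
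$$\Gamma(v)=\sup_{\text{lists of }2v\text{ ballots}}\ \mathbb E\max_F\big(|F|-\rho+R_F\big).$$
We keep the nonpositive term $|F|-\rho$, as is done in offset Rademacher complexities (Liang, Rakhlin, and Sridharan 2015).

Let $Z_\ell$ be the highest wrong score when each agent is replaced by $\ell$ independent copies. If we pair up $2\ell$ copies of each agent and select one from each pair at random, we obtain $\ell$ independent copies. Hence
$$\mathbb E(Z_\ell)-\tfrac12\mathbb E(Z_{2\ell})\le\tfrac12\Gamma(\ell n).$$
Only finitely many ballots can occur, so the alternatives have finitely many membership patterns. The law of large numbers thus gives $\mathbb E(Z_\ell)/\ell\to\mu$. Dividing by $\ell$ and summing over $\ell=1,2,4,\dots$ yields
$$\mathbb E(Z)-\mu\le\sum_{j\ge0}2^{-j-1}\Gamma(2^jn).\tag{4}$$

For $v\ge D$, Lemma 4(b) and Equation (3) give $\Gamma(v)\le\sqrt{2v\psi(2v)}\le4D^{1/4}v^{3/4}$. Inserting this into (4), we obtain the weak estimate
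$$\mathbb E(Z)\le\mu+13D^{1/4}n^{3/4}\quad\text{for }n\ge D.\tag{5}$$

**Large Maxcons Form Few Clusters.** The next argument adapts the random extraction method of Dudley (1978). Equation (5) takes the place of a bound on the number of all approval patterns. For $0<\delta\le1$, let $s(\delta)=\lceil2^{36}D/\delta^4\rceil$.

**Lemma 5.** *Consider $u$ ballots from a $D$-tame language whose largest maxcon has size $\rho$. Suppose that each member of a family of maxcons has size at least $\rho-\delta u/8$, and that any two members differ in more than $\delta u$ positions. Then the family has at most $M(s(\delta))$ members.*

*Proof.* Write $s=s(\delta)$ and $M=M(s)$, and suppose that $F_0,\dots,F_M$ are such maxcons. Draw $s$ positions independently and uniformly. The drawn ballots form a ballot independent setting with $\mu=s\rho/u$. By (5), its highest wrong score satisfies
$$\mathbb E(Z)\le\mu+13s(D/s)^{1/4}\le\mu+\delta s/32.$$
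Consider the following requirements:

1. $Z<\mu+\delta s/16$.
2. Each $F_a$ receives more than $\mu-\delta s/4$ draws.
3. Each $F_a\triangle F_b$ with $a\neq b$ receives more than $3\delta s/4$ draws.

These are at most $4M^2\le4e^{10\sqrt{Ds}}$ conditions. Each can fail only if a quantity that changes by at most $1$ per draw deviates from its mean, in a given direction, by at least $\delta s/32$. By Lemma 3, this has probability at most $e^{-\delta^2s/512}\le e^{-512\sqrt{Ds}}$. So some outcome meets all conditions.

For this outcome, the draws landing in $F_a$ form a consistent set $F'_a$ of the new list. That list has at most $M$ maxcons, so for some $a\ne b$, the sets $F'_a$ and $F'_b$ lie in the same maxcon $G$. Since $|G|\le Z$, conditions 1 and 2 show that each of them misses fewer than $5\delta s/16$ elements of $G$. Thus $|F'_a\triangle F'_b|<5\delta s/8$, contradicting condition 3. ∎

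**Proof of Theorem 5.** Fix a list of $u=2v$ ballots with $v\ge D$. Let $t=64D^{1/4}u^{3/4}$, and let $\mathcal F$ consist of the maxcons of size at least $\rho-t$.

For every $\delta\in(0,1]$, a subfamily of $\mathcal F$ with pairwise differences above $\delta u$ has at most $e^{\psi(s(\delta))}$ members. If $\delta u\ge8t$, this follows from Lemma 5. Otherwise $s(\delta)>u$, and it follows from $|\mathcal F|\le e^{\psi(u)}$.

The balls of radius $\sqrt{2\delta u}$ around the vectors of a maximal such subfamily cover $\{w_F\mid F\in\mathcal F\}$. For $\delta=1$, one ball suffices. Also, $\psi(s(\delta))\le CD\ln^2(e/\delta)$. Lemma 4(c), with $\eta=x\sqrt{2u}$ and $\delta=x^2$, now gives
$$\mathbb E\max_{F\in\mathcal F}R_F\le C\sqrt{Du}\int_0^1\ln(e/x^2)\,dx\le C\sqrt{Du}.\tag{6}$$

To handle the smaller maxcons, fix $G\in\mathcal F$ and write $y_+=\max(y,0)$. Then
$$\max_F\big(|F|-\rho+R_F\big)\le\max_{F\in\mathcal F}R_F+\sum_{F\notin\mathcal F}(R_F-R_G-t)_+.$$
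For the last sum, we have
$$\begin{aligned}
\mathbb E\sum_{F\notin\mathcal F}(R_F-R_G-t)_+
&\le e^{\psi(u)}\int_t^\infty e^{-y^2/(4u)}\,dy&&\text{Lemma 4(a)}\\
&\le\sqrt{\pi u}\;e^{\psi(u)-t^2/(4u)}\\
&\le\sqrt{\pi u}&&\text{(3) and }t^2/(4u)=1024\sqrt{Du}.
\end{aligned}$$
Together with (6), this shows $\Gamma(v)\le C\sqrt{Dv}$ for all $v\ge D$. Equation (4) completes the proof. ∎

**From Scores to Jury Sizes.** Suppose the setting is also $\Delta p$-group reliable. By Theorem 5, the lead $\#\omega_*-Z$ has expectation at least $n\Delta p-C\sqrt{Dn}$, where we take $C\geq1$. One ballot changes the lead by at most $2$. Whenever $\Delta p\sqrt n\ge C\sqrt D$, Lemma 3 therefore gives
$$\mathbb P(\omega_*\text{ does not win})\le e^{-\frac12(\Delta p\sqrt n-C\sqrt D)^2}.$$
For every $D$-tame language, we conclude that
$$N_{\mathcal B}(\Delta p,\varepsilon)\le\left\lceil\frac{\big(C\sqrt D+\sqrt{2\ln(1/\varepsilon)}\big)^2}{\Delta p^2}\right\rceil.\tag{7}$$
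As $\varepsilon\to0$, the leading term is $2\ln(1/\varepsilon)/\Delta p^2$, as in Theorem 1. It remains to find suitable values of $D$.

**Convex Ballots.** Here we use the classical lexicographic argument (see Matoušek 2002, Section 8.1). It rests on Helly's theorem: if finitely many convex sets in $\mathbb R^d$ have no common point, then some at most $d+1$ of them have none.

**Lemma 6.** *The language of convex subsets of $\mathbb R^d$ is $5d$-tame.*

*Proof.* The points lexicographically above $\omega_*$ form a convex set, and so do those below it. Let $H$ be one of these two sets. For every subfamily of $B_1,\dots,B_s$ with a common point in $H$, choose one such point. Let $P_i\subseteq B_i\cap H$ be the convex hull of the chosen points lying in $B_i$.

Let $F$ be a nonempty maxcon whose ballots meet in $H$. Let $z$ be the lexicographically least point of the nonempty compact set $\bigcap_{i\in F}P_i$. Apply Helly's theorem to these $P_i$ and the convex set of points lexicographically below $z$. It gives $I\subseteq F$ with $|I|\le d$ such that $z$ is also the least point of $\bigcap_{i\in I}P_i$. By maximality, $F=\{i\mid z\in B_i\}$, so $H$ and $I$ determine $F$.

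The empty set is a maxcon only if there is no other. Hence
$$M(s)\le2\sum_{j\le d}\binom sj\le2\big(e(1+s/d)\big)^d.$$
With $D=5d$, this gives $\ln M(s)\le d\big(2+\ln5+\ln(e+s/D)\big)\le\psi(s)$. ∎

Equation (7) now completes the proof of Theorem 3.

**Arbitrary Languages.** Since $\psi$ allows a squared logarithm, a rough count of maxcons is enough. We obtain one by repeatedly halving the number of shattered sets, a method that Alon et al. (2021) used to disambiguate partial concept classes.

**Lemma 7.** *If $k$ is finite, then $\ln M(s)\le5kr^2\ln^2(s+1)$.*

*Proof.* Fix $\omega_*$ and $B_1,\dots,B_s$, and delete $\omega_*$ from $\mathcal W$ and from all ballots. A *term* is an intersection of at most $r$ ballots of the list, the empty intersection being $\mathcal W$. There are at most $(s+1)^r$ terms. Let $\mathcal Q$ be the set of ordered pairs of disjoint terms.

Say that $Y\subseteq\mathcal W$ *shatters* $\mathcal S\subseteq\mathcal Q$ if, for every choice of one side from each pair in $\mathcal S$, some element of $Y$ lies in all chosen sides. Let $\varphi(Y)$ count the sets shattered by $Y$. A shattered set yields free issues, so for nonempty $Y$,
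$$1\le\varphi(Y)\le(|\mathcal Q|+1)^k\le(s+1)^{3rk}.$$
For each $q=(A^0,A^1)\in\mathcal Q$, we have
$$\varphi(Y\cap A^0)+\varphi(Y\cap A^1)\le\varphi(Y).\tag{8}$$
Indeed, a set $\mathcal S$ shattered by either part omits $q$ and is shattered by $Y$. If both parts shatter it, then $Y$ also shatters $\mathcal S\cup\{q\}$.

Let $F$ be a maxcon and $K=\bigcap_{i\in F}B_i\neq\emptyset$. Start with $Y=\mathcal W$. As long as some term $A\supseteq K$ satisfies $\varphi(Y\cap A)\le\varphi(Y)/2$, replace $Y$ by $Y\cap A$. Since $Y$ always contains $K$, this stops after at most $3rk\log_2(s+1)$ steps. We claim that then
$$F=\{i\mid\varphi(Y\cap B_i)>\varphi(Y)/2\}.$$

For $i\in F$, the inequality holds because the process has stopped. For $i\notin F$, the set $F\cup\{i\}$ is inconsistent. By Lemma 1, it has an inconsistent subset of size at most $r$, which must contain $i$. The other members of this subset define a term $A\supseteq K$ disjoint from $B_i$. As $\varphi(Y\cap A)>\varphi(Y)/2$, Equation (8) gives $\varphi(Y\cap B_i)<\varphi(Y)/2$.

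Thus every maxcon is determined by an intersection of at most $3rk\log_2(s+1)$ terms. There are at most $(s+1)^{3r^2k\log_2(s+1)}$ such intersections. ∎

For $D\ge1$, we have $\ln(s+1)\le(1+\ln D)\ln(e+s/D)$. By Lemma 7, the language is therefore $D$-tame whenever $D\ge5kr^2(1+\ln D)^2$. This holds for $D=Ckr^2\ln^2(kr)$ with a sufficiently large $C$. Equation (7) completes the proof of Theorem 2.

As an example with finitely many alternatives, take the traces of convex sets on a grid $\{1,\dots,L\}^d$. Any $d(2^d-1)+3$ integer points can be split into two parts whose convex hulls share an integer point (Onn 1991). A set separated relative to $\omega$ thus has fewer points than this on each lexicographic side of $\omega$. So $r$, and with it the jury size, is bounded independently of the resolution $L$.

## 7 Failure under Approval Independence

Theorem 1 only requires approval independence, whereas our upper bounds use ballot independence. We now show that under the weaker assumption, no ballot language gives a bound independent of $m$.

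**Theorem 6.** *Let $n\ge3$ and $0<\eta<1/2$, and let $\mathcal B$ be any ballot language on a finite set of $m\ge(n/\eta)^n$ alternatives. There is an approval independent, $\frac14$-group reliable setting with $n$ agents in which a wrong alternative wins with probability at least $1-2\eta$.*

*Proof.* Take $g=\lfloor(n-1)/2\rfloor\ge n/4$ experts, and call the other $t=n-g>g$ agents *followers*. Let $q=\eta/n$ and $\beta=(1-\eta)/m$. Let $\pi$ be the distribution of $t$ independent Bernoulli variables with parameter $q$. Define weights on $\{0,1\}^t$ by
$$\pi'(y)=\begin{cases}q^t-\beta&y=(1,\dots,1),\\(1-q)^t-(m-1)\beta&y=(0,\dots,0),\\\pi(y)&\text{otherwise.}\end{cases}$$
These weights are nonnegative, since $q^t\ge1/m$ and $(1-q)^t\ge1-\eta$. They sum to $1-m\beta$. The followers act jointly as follows:

- For each $\omega\in\mathcal W$, with probability $\beta$, they all submit $\{\omega\}$.
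- For each $y$, with probability $\pi'(y)$, follower $i$ submits $\mathcal W$ if $y_i=1$ and $\emptyset$ otherwise.

Fix an alternative and consider which followers approve it. The first case contributes probability $\beta$ to the pattern $(1,\dots,1)$ and $(m-1)\beta$ to $(0,\dots,0)$. The pattern therefore has distribution exactly $\pi$. As the experts are deterministic, the setting is approval independent. The expected lead of $\omega_*$ over every other alternative is $g\ge n/4$.

With probability $(m-1)\beta\ge1-\eta-1/m\ge1-2\eta$, all followers submit the same wrong singleton, which wins by $t$ votes to $g$. ∎

In words, the followers can almost always agree on one wrong answer while being perfectly independent on each single alternative. Taking $\eta=1/4$ shows that, for $\Delta p\le1/4$ and $\varepsilon<1/2$, every language needs $\Omega(\ln m/\ln\ln m)$ agents under approval independence.

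## 8 Conclusion and Future Work

We determined when the number of alternatives can be removed from the generalized CJT for ballot languages in the sense of Definition 1. With independent ballots, this is possible exactly when the issue number is bounded. The dependence on margin and confidence is then of the same order as for two alternatives. With approval independence alone, it is never possible.

Several questions remain. For convex ballots, our bounds match up to absolute constants, but for a general language, Theorem 2 leaves a gap between $k/\Delta p$ and $2^{O(k)}/\Delta p^2$. Theorem 4 shows that the Radon rank alone cannot close this gap. Moreover, the constants in our proofs are large, so Theorem 1 remains preferable for moderate $m$. Finally, our lower bounds concern approval voting. It would be interesting to characterize the languages for which some other fusion operator succeeds with a bounded jury.

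## References

Alon, N.; Hanneke, S.; Holzman, R.; and Moran, S. 2021. A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS 2021*. arXiv:2107.08444.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Bretagnolle, J., and Huber, C. 1979. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 47:119–137.

Calafiore, G. C. 2010. Random convex programs. *SIAM Journal on Optimization* 20(6):3427–3464.

Campi, M. C., and Garatti, S. 2011. A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *Journal of Optimization Theory and Applications* 148:257–280.

Condorcet, Marquis de. 1785. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Paris.

Dudley, R. M. 1978. Central limit theorems for empirical measures. *Annals of Probability* 6(6):899–929.

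Everaere, P.; Konieczny, S.; and Marquis, P. 2010. The epistemic view of belief merging: Can we track the truth? In *Proceedings of ECAI 2010*, 621–626.

Hanneke, S., and Kontorovich, A. 2019. A sharp lower bound for agnostic learning with sample compression schemes. In *Proceedings of ALT 2019*.

Holmsen, A. F., and Lee, D. 2021. Radon numbers and the fractional Helly theorem. *Israel Journal of Mathematics* 241:433–447. Lemma numbering as in arXiv:1903.01068.

Karge, J. 2026. Bridging dependence: From opinion leader influence to standard correlation measures. arXiv:2609.00010.

Karge, J.; Burkhardt, J.-M.; Rudolph, S.; and Rusovac, D. 2024. To lead or to be led: A generalized Condorcet jury theorem under dependence. In *Proceedings of AAMAS 2024*.

Karge, J., and Rudolph, S. 2022. The more the worst-case-merrier: A generalized Condorcet jury theorem for belief fusion. In *Proceedings of KR 2022*.

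Keller, C., and Smorodinsky, S. 2026. A colorful extension of VC-dimension and geometric applications. arXiv:2607.10496.

Levi, F. W. 1951. On Helly's theorem and the axioms of convexity. *Journal of the Indian Mathematical Society* 15:65–76.

Liang, T.; Rakhlin, A.; and Sridharan, K. 2015. Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of COLT 2015*.

Marzullo, K. 1990. Tolerating failures of continuous-valued sensors. *ACM Transactions on Computer Systems* 8(4):284–304.

Matoušek, J. 2002. *Lectures on Discrete Geometry*. Springer.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Moran, S., and Yehudayoff, A. 2020. On weak ε-nets and the Radon number. *Discrete & Computational Geometry* 64:1125–1140.

Onn, S. 1991. On the geometry and computational complexity of Radon partitions in the integer lattice. *SIAM Journal on Discrete Mathematics* 4(3).

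Vapnik, V. N., and Chervonenkis, A. Y. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16(2):264–280.
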